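# Collective Markov Chains for Poisson and Multinomial Systems with Vector Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bivariate Partial Information Decomposition (PID) of a message $M$ and observations $Y,Z$ has a closed form whenever $Z$ can be simulated from $Y$. The known simulations for Poisson and multinomial systems handle the counted particles one at a time. We ask how much is gained by handling them collectively. Our message is the composition of a population of $n$ particles of $k$ types. The observation $Y$ records the true types of a random fraction $p$ of the particles, and $Z$ counts noisy labels of all of them. We find the smallest $p$ at which the unique information in $Z$ is exactly zero, for every $n$ and every labelling channel of bounded contrast, up to a factor that depends only on the contrast bound. This threshold interpolates between one minus the Doeblin coefficient and the Dobrushin coefficient. Over all channels, the largest factor by which collective processing lowers the threshold is of order $n\log(1+(k\log k)/n)/\log k$.

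## I. Introduction

Partial Information Decomposition (PID) splits the information that two observations $Y$ and $Z$ carry about a message $M$ into two unique parts, a redundant part and a synergistic part [1]. The definition of Bertschinger et al. [2] has a decision-theoretic meaning, but it requires an optimization over joint distributions. The optimization disappears when one unique information (UI) term is zero. For Gaussian systems this always happens when $M$ is scalar [3], and vector messages are treated in [4], [5].

Goswami, Merkley and Grover [6] gave sufficient conditions for zero UI in Poisson and multinomial systems with a scalar message, and [7] extended the method to further families. The proofs in [6] build a Markov chain $M\to Y\to Z$ with the required marginals. Each counted event is relabelled or discarded independently of the others (in the Poisson case, after the latent generator counts are resampled). This suggests a question. *Can UI vanish when no such particle-by-particle chain exists, and how large can the gap be?*

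In this work, we answer the question for a population of $k$ types whose size is known and whose composition is the message. The observation $Y$ detects each particle with probability $p$ and reads its type. The observation $Z$ counts the labels obtained by passing every particle through a channel $B$. We consider (i) *the Poisson system*, with known total intensity $t$, and (ii) *the multinomial system*, with exactly $n$ particles.

A particle-by-particle chain exists exactly when $p\ge 1-\sum_j\min_xB_{jx}$. We show that, for channels of bounded contrast, the true threshold has the order of
$$
\kappa_n=\frac1n\,\mathbb E\max_{x}\sum_{l=1}^n\Big(1-\frac{B_{W_lx}}{\pi_{W_l}}\Big)_+ .
$$
Here $\pi$ can be taken to be the average column of $B$, the $W_l$ are independent draws from $\pi$, and $n=\lceil t\rceil$ in the Poisson system. The constants do not depend on the population size, the number of types or the number of labels. We then find the largest gain over all channels. It grows linearly in $n$ at first, and reaches its maximal order $k$ only when $n$ is of order $k\log k$.

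The particle-by-particle condition is the classical Doeblin minorization [8]. It also underlies the privacy blanket for shuffled data [9], and single-letter degradation is likewise used to compare permutation channels [10]. Repeated experiments are known to be comparable in some cases where single ones are not, and [11]–[13] characterize this, under strictness assumptions, by Rényi divergences. Those theorems fix a finite set of states and let the sample size grow. Here one chain must work for every composition, and the answer is needed at each finite $n$.

Our proof expands the law of $Z$ into polynomials with nonnegative coefficients, as is done for Bernoulli factories [14], [15]. A polynomial of degree $j$ can be sampled using $j$ detected particles. The main work is to make the weight of degree $j$ decay like a Poisson tail, with no dependence on $k$. The converse uses a monotone decision argument of the kind introduced by Lehmann [16].

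## II. Background

### A. Definitions and Notations

**Notation:** Let $[k]=\{1,\dots,k\}$ with $k\ge2$, let $\Sigma_k$ be the probability simplex on $[k]$, and let $a_+=\max(a,0)$. Logarithms are natural. We write $|\mu|$ for the total mass of a measure.

**Labelling channel:** Let $B$ be a $d\times k$ column-stochastic matrix with columns $B_x$ and no zero row. Fix a convex combination $\pi$ of the columns with positive entries, and put
$$
\zeta_j(x)=(1-B_{jx}/\pi_j)_+ .
$$
The *contrast* of $B$ is $\max_{j,x}\zeta_j(x)$. If the entries in each row are within a factor $R$ of each other, the contrast is at most $1-1/R$. The Dobrushin coefficient is $\eta=\frac12\max_{x,x'}\|B_x-B_{x'}\|_1$.

**Load:** Let $W_1,W_2,\dots$ be independent with law $\pi$. For a finite index set $T$, define
$$
\Lambda(T)=\max_x\sum_{l\in T}\zeta_{W_l}(x),\qquad \lambda_n=\mathbb E\Lambda([n]),\qquad \kappa_n=\lambda_n/n .
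$$
Then $\kappa_1=1-\sum_j\min_xB_{jx}$, and
$$
\mathbb E\zeta_{W_1}(x)=\tfrac12\|B_x-\pi\|_1\le\min(\eta,\kappa_n). \tag{1}
$$
By the law of large numbers, $\kappa_n$ tends to a limit in $[\eta/2,\eta]$. The sequence $\lambda_n$ is nondecreasing. The sequence $\kappa_n$ is nonincreasing, because $(n-1)\Lambda([n])\le\sum_l\Lambda([n]\setminus\{l\})$. Hence
$$
\kappa_n\min(m,n)\le\lambda_m\le\kappa_n\max(m,n). \tag{2}
$$

**Two inequalities:** Let $F=\max_x\sum_{l=1}^n\phi_x(U_l)$, where the $U_l$ are independent and $0\le\phi_x\le1$. Such an $F$ is self-bounding, so [17, Thm. 6.12] gives
$$
\mathbb Ee^{sF}\le\exp\big((e^s-1)\mathbb EF\big)\qquad\text{for all }s\in\mathbb R. \tag{3}
$$
In particular, $P(F\ge r)\le(e\,\mathbb EF/r)^r$ for $r>0$.

Events $\mathcal A_1,\dots,\mathcal A_q$ in a finite product probability space *occur disjointly* at a point $w$ if there are disjoint coordinate sets $S_i$ such that every point agreeing with $w$ on $S_i$ lies in $\mathcal A_i$. By Reimer's inequality [18], applied repeatedly, this has probability at most $\prod_iP(\mathcal A_i)$.

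### B. PID Background

Let $\Delta_P$ be the set of joint laws with the given marginals $P(M,Y)$ and $P(M,Z)$. Following [2],
$$
UI(M;Z\backslash Y)=\inf_{Q\in\Delta_P}I_Q(M;Z|Y).
$$
When this term is zero, the other three are
$$
RI=I(M;Z),\quad UI(M;Y\backslash Z)=I(M;Y)-I(M;Z),\quad SI=I(M;Y,Z)-I(M;Y). \tag{4}
$$
We determine when $Y$ is Blackwell sufficient [19] for $Z$. The results therefore hold for every PID whose UI vanishes exactly under Blackwell sufficiency [4].

## III. Unique Information in the Poisson System

We first define the system. In Sec. III-B, we locate the threshold at which the UI in $Z$ vanishes.

### A. Definition of the Poisson System

Let $M$ be a random vector whose support is $\Sigma_k$. Fix $t>0$ and $p\in[0,1]$. Given $M=v$, each of $Y$ and $Z$ has independent coordinates, with
$$
Y_x\sim\text{Poisson}(ptv_x),\qquad Z_j\sim\text{Poisson}\big(t(Bv)_j\big).
$$
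Both are banks of ideal Poisson channels. For example, $M$ may be the spectrum of a light source of known brightness. Then $Y$ comes from a sharp detector with efficiency $p$, and $Z$ from a lossless detector with crosstalk.

A particle-by-particle chain relabels or discards each detected photon and adds an independent background with rates $t\beta$. It exists when $B_x=pK_x+\beta$ for all $x$, with $K$ substochastic and $\beta\ge0$. This is possible exactly when $p\ge\kappa_1$.

### B. UI in the Poisson System

The proof of Theorem 1 uses four lemmas. Lemmas 1–3 construct the Markov chain, and Lemma 4 supplies the converse. Lemma 1 is known for finite alphabets [2].

**Lemma 1.** *$UI(M;Z\backslash Y)=0$ if and only if there is a stochastic kernel $K$ with*
$$
\sum_yK(z|y)P(y|v)=P(z|v)\qquad\text{for all }z\text{ and all }v\in\Sigma_k. \tag{5}
$$

*Proof.* See Appendix A.

Since $Y$ can be thinned further, the values of $p$ satisfying (5) form an interval ending at $1$. We denote its infimum by $p^{\rm Poi}_t(B)$.

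A *term of order $j$* is a function $h$ on $[k]^j$ whose entries are numbers or measures. Its value at $v\in\Sigma_k$ is
$$
h(v)=\sum_{x_1,\dots,x_j}h(x_1,\dots,x_j)\,v_{x_1}\cdots v_{x_j}.
$$
It is *positive* if all its entries are nonnegative, and then $\|h\|$ denotes the largest mass of an entry. Terms are multiplied by giving them disjoint arguments, so orders add. Adding unused arguments or symmetrizing does not change the value.

A family $(\mu_v)_{v\in\Sigma_k}$ of probability measures on a countable set has an *expansion of size $L$* if $\mu_v=\sum_{j\ge0}h_j(v)$, where $h_j$ is a positive term of order $j$ and
$$
\|h_0\|\ge\tfrac12e^{-L},\qquad \|h_j\|\le e^L\frac{L^j}{j!}\quad(j\ge1). \tag{6}
$$
The expansion has *degree at most $n$* if $h_j=0$ for $j>n$. Lemma 2 is the main step.

**Lemma 2.** *If $B$ has contrast at most $\theta<1$, then $(Bv)^{\otimes n}$ has an expansion of size $C\lambda_n$ and degree at most $n$, where $C$ depends only on $\theta$.*

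*Proof.* See Appendix B.

An expansion is not yet a Markov chain, because the masses of its entries depend on the observed types. Lemma 3 removes this dependence.

**Lemma 3.** *Let $(\mu_v)$ have an expansion of size $L$. Let $N$ be Poisson, or let $N$ be binomial with $n$ trials and the degree be at most $n$. If $\mathbb EN\ge3000L$, then a single kernel turns $N$ independent draws from $v$ into one draw from $\mu_v$, for every $v$.*

*Proof.* See Appendix C.

When nothing is detected, a chain must produce an output that is compatible with every pure population. Lemma 4 limits how often it can do so. Define the overlap
$$
\tau(t)=\sum_z\min_xP(Z=z\mid M=e_x),
$$
where $e_x$ is the $x$-th vertex of $\Sigma_k$.

**Lemma 4.** *For every $B$ and $t>0$, $\ \tau(t)\le\exp\big(t\eta-0.39\,t\kappa_{\lceil t\rceil}\big)$.*

*Proof.* See Appendix D.

**Theorem 1.** *Let $t>0$ and $n=\lceil t\rceil$. Every channel satisfies*
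$$
p^{\rm Poi}_t(B)\ge\max(\eta,\kappa_n/9).
$$
*If $B$ has contrast at most $\theta<1$, then also*
$$
p^{\rm Poi}_t(B)\le C_\theta\,\kappa_n ,
$$
*where $C_\theta$ depends only on $\theta$. Above the threshold, $UI(M;Z\backslash Y)=0$ and the PID is given by (4).*

*Proof.* We begin with the upper bound and write $\kappa=\kappa_n$. Given $M=v$, the vector $Z$ is the histogram of $N\sim\text{Poisson}(t)$ independent draws from $Bv$. Mix the expansions of Lemma 2 over $N$. By (2) and $\lambda_0=0$, we have $\lambda_N\le\kappa(N+t)$. Jensen's inequality gives $\|h_0\|\ge\frac12e^{-2C\kappa t}$. Since the degree is at most $N$,
$$
\|h_j\|\le\frac{(C\kappa)^j}{j!}\,\mathbb E\big[\mathbf 1\{N\ge j\}\,e^{C\kappa(N+t)}(N+t)^j\big].
$$
Let $t'=te^{C\kappa}$ and $N'\sim\text{Poisson}(t')$. The last expectation equals
$$
e^{C\kappa t+t'-t}\,\mathbb E\big[\mathbf 1\{N'\ge j\}(N'+t)^j\big]\le e^{C\kappa t+t'-t}\,2^j\big((et')^j+t^j\big).
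$$
Here we used $m^j\le e^jm(m-1)\cdots(m-j+1)$ for $m\ge j$. As $\kappa\le1$, we have $t'\le e^Ct$ and $t'-t\le e^C\kappa t$. So the law of $Z$ has an expansion of size $C'\kappa t$, with $C'$ depending only on $\theta$.

Listing the photons of $Y$ in random order gives a $\text{Poisson}(pt)$ number of independent draws from $v$. Lemma 3 now gives (5) whenever $p\ge3000C'\kappa$.

For the lower bound, assume (5). Both sides are entire functions of $v$, so (5) extends to all real $v$ with $\sum_xv_x=1$. Taking absolute values and summing over $z$ gives $e^{t(\|Bv\|_1-1)}\le e^{pt(\|v\|_1-1)}$, that is,
$$
\|Bv\|_1-1\le p(\|v\|_1-1). \tag{7}
$$
Put $v=e_1+s(e_x-e_{x'})$ and let $s\to\infty$. This gives $p\ge\eta$.

Keeping only $y=0$ in (5) gives $P(z|e_x)\ge e^{-pt}K(z|0)$ for every $x$. Hence $\tau(t)\ge e^{-pt}$. By Lemma 4, $p\ge0.39\kappa-\eta\ge0.39\kappa-p$, so $p\ge\kappa/9$. ∎

**Corollary 1.** *If $B$ has contrast at most $\theta<1$, then*
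$$
\eta\le p^{\rm Poi}_t(B)\le C_\theta\Big(2\eta+\frac{\log k}{t}\Big).
$$

*Proof.* Bound the maximum over $x$ by a sum and use (1). This gives $e^{\lambda_n}\le\mathbb Ee^{\Lambda([n])}\le ke^{(e-1)n\eta}$. Now apply Theorem 1. ∎

Thus an expected number of detected photons of order $t\eta+\log k$ suffices to reproduce $Z$ exactly. A particle-by-particle chain needs $t\kappa_1$ of them.

## IV. Unique Information in the Multinomial System

Now let $M$ have as its support all count vectors in $\mathbb N_0^k$ with sum $n$. Given $M=m$, the coordinates $Y_x\sim\text{Binomial}(m_x,p)$ are independent, and $Z$ is the sum over $x$ of independent $\text{Multinomial}(m_x,B_x)$ vectors. Let $p_n(B)$ be the infimum of the $p$ for which $UI(M;Z\backslash Y)=0$.

By [2], this UI is zero exactly when one kernel maps $P(Y|m)$ to $P(Z|m)$ for all $m$. Average over $m\sim\text{Multinomial}(n,v)$. The monomials of degree $n$ are linearly independent on $\Sigma_k$, so the condition is equivalent to (5). In (5), $Y$ is now the histogram of a $\text{Binomial}(n,p)$ number of draws from $v$, and $Z$ is the histogram of $n$ draws from $Bv$. In particular, $p_1(B)=\kappa_1$.

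Our extremal example is a noisy form of a negative survey [20], in which the true type is half as likely to be reported as any other:
$$
B^{\rm neg}_{jx}=\frac{2-\mathbf 1\{j=x\}}{2k-1},\qquad j,x\in[k].
$$
It shows a gain already for two particles. Take $k=3$, so that $p_1=2/5$. Let $S=u_1+u_2+u_3$ and $V=\sum_xv_xu_x$. Let $g_x=u_a^2+u_au_b+u_b^2$, where $\{a,b\}=[3]\setminus\{x\}$. The generating function of $Z$ is
$$
\Big(\frac{2S-V}5\Big)^2=\frac{12}{25}\cdot\frac{u_1u_2+u_1u_3+u_2u_3}3+\frac{12}{25}\sum_xv_x\frac{g_x}3+\frac1{25}V^2 .
$$
The three summands can be sampled from zero, one and two detected particles, respectively. At $p=1/3$, at least one particle is detected with probability $5/9>13/25$, and both with probability $1/9>1/25$. Hence $p_2\le1/3<p_1$.

Lemma 5 will identify the largest possible gain. Define
$$
\Gamma(n,k)=\frac{n}{\log k}\,\log\Big(1+\frac{k\log k}{n}\Big).
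$$

**Lemma 5.** *Every channel with $k$ types satisfies $\kappa_1\le51\,\Gamma(n,k)\,\kappa_n$. The channel $B^{\rm neg}$, with $\pi$ uniform, has contrast below $1/2$ and satisfies $\kappa_1\ge\frac12\Gamma(n,k)\,\kappa_n$.*

*Proof.* See Appendix E.

**Theorem 2.** *For every $n\ge1$ and every channel, $p_n(B)\ge\max(\eta,\kappa_n/9)$. If $B$ has contrast at most $\theta<1$, then also $p_n(B)\le C_\theta\kappa_n$.*

*Proof.* The upper bound follows from Lemmas 2 and 3.

For the lower bound, assume (5). Extending it to signed $v$ with sum one gives $\|Bv\|_1^n\le(1-p+p\|v\|_1)^n$. This is (7), so $p\ge\eta$. Since $\kappa_n\le1$, we may assume $p\le1/8$. Let
$$
\tau_m=\sum_{w\in[d]^m}\min_x\prod_{l=1}^mB_{w_lx}.
$$
Keeping only $y=0$ in (5) gives $\tau_n\ge(1-p)^n$. The sequence $\tau_m$ is nonincreasing and satisfies $\tau_{m+m'}\ge\tau_m\tau_{m'}$. For $N\sim\text{Poisson}(n)$, Jensen's inequality therefore gives
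$$
\tau(n)=\mathbb E\tau_N\ge\mathbb E\,\tau_n^{\lceil N/n\rceil}\ge(1-p)^{2n}\ge e^{-16np/7}.
$$
By Lemma 4, $16p/7\ge0.39\kappa_n-p$, so $p\ge\kappa_n/9$. ∎

**Corollary 2.** *There are absolute constants $c_1,c_2>0$ such that, for all $n\ge1$ and $k\ge2$,*
$$
c_1\Gamma(n,k)\le\sup_B\frac{p_1(B)}{p_n(B)}\le c_2\Gamma(n,k).
$$
*The supremum is over all channels with $k$ types whose columns are not all equal, with no restriction on contrast. The same bounds hold with $p^{\rm Poi}_t$ in place of $p_n$, for $n=\lceil t\rceil$.*

*Proof.* Combine Lemma 5 with Theorems 1 and 2. Their upper bounds are needed only for $B^{\rm neg}$, with $\theta=1/2$. ∎

The gain has order $n$ for $n\le\sqrt k$, and order $k\log\log k/\log k$ at $n=k$ for large $k$. It has order $k$ precisely when $n$ is at least of order $k\log k$. For $B^{\rm neg}$, a particle-by-particle chain needs $p\ge1/3$, while UI in such a population already vanishes at $p$ of order $1/k$.

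## V. Discussion and Limitations

Particle-by-particle chains can miss most of the range of $p$ in which the closed form (4) is valid. Theorems 1 and 2 describe this range at every population size, up to constant factors. We have not determined the exact threshold, and our value of $C_\theta$ is large.

The contrast assumption cannot be dropped from the upper bounds. If $B$ always reports a uniformly chosen wrong type, every output excludes some pure population. Then $\tau_n=0$ and $p_n=1$, although $\kappa_n\to1/k$. For arbitrary channels, the proof of Theorem 2 gives $p_n\ge\max(\eta,1-\tau_n^{1/n})$. We do not know whether this is always sharp up to an absolute constant.

Our chains work for every distribution of $M$ with the given total, whereas the lower bounds use the assumption of full support. We also take $Y$ to be a pure thinning. The comparison of two general labelling channels at finite $n$ is left open.

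## References

[1] P. L. Williams and R. D. Beer, "Nonnegative decomposition of multivariate information," arXiv:1004.2515, 2010.

[2] N. Bertschinger, J. Rauh, E. Olbrich, J. Jost, and N. Ay, "Quantifying unique information," *Entropy*, vol. 16, 2014.

[3] A. B. Barrett, "Exploration of synergistic and redundant information sharing in static and dynamical Gaussian systems," *Phys. Rev. E*, vol. 91, 2015.

[4] P. Venkatesh and G. Schamberg, "Partial information decomposition via deficiency for multivariate Gaussians," *IEEE ISIT*, 2022.

[5] O. Sheelo, T. Golan, and A. Pakman, "Gaussian BROJA partial information decomposition in closed form," arXiv:2610.13464, 2026.

[6] C. Goswami, A. Merkley, and P. Grover, "Computing unique information for Poisson and multinomial systems," arXiv:2305.07013, 2023.

[7] C. Goswami and A. Merkley, "Analytically deriving partial information decomposition for affine systems of stable and convolution-closed distributions," *NeurIPS*, 2024.

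[8] A. Makur and J. Singh, "Doeblin coefficients and related measures," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

[9] B. Balle, J. Bell, A. Gascón, and K. Nissim, "The privacy blanket of the shuffle model," *CRYPTO*, 2019.

[10] A. Makur, "Coding theorems for noisy permutation channels," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[11] X. Mu, L. Pomatto, P. Strack, and O. Tamuz, "From Blackwell dominance in large samples to Rényi divergences and back again," *Econometrica*, vol. 89, 2021.

[12] M. U. Farooq, T. Fritz, E. Haapasalo, and M. Tomamichel, "Matrix majorization in large samples," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

[13] E. Haapasalo, "Multivariate majorization of continuous statistical experiments," arXiv:2606.31296, 2026.

[14] M. S. Keane and G. L. O'Brien, "A Bernoulli factory," *ACM Trans. Model. Comput. Simul.*, vol. 4, 1994.

[15] Ş. Nacu and Y. Peres, "Fast simulation of new coins from old," *Ann. Appl. Probab.*, vol. 15, 2005.

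[16] E. L. Lehmann, "Comparing location experiments," *Ann. Statist.*, vol. 16, 1988.

[17] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[18] D. Reimer, "Proof of the van den Berg–Kesten conjecture," *Combin. Probab. Comput.*, vol. 9, 2000.

[19] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, vol. 24, 1953.

[20] F. Esponda and V. M. Guerrero, "Surveys with negative questions for sensitive items," *Statist. Probab. Lett.*, vol. 79, 2009.

## Appendix

### A. Proof of Lemma 1

A kernel satisfying (5) gives a Markov chain in $\Delta_P$, so the UI is zero.

Conversely, let $I_{Q_i}(M;Z|Y)\to0$ with $Q_i\in\Delta_P$, and put $K_i(z|y)=Q_i(z|y)$ for $P(y)>0$. By Pinsker's inequality, the $(M,Z)$-marginal of $P(M,Y)K_i(Z|Y)$ tends to $P(M,Z)$ in total variation. Since $K_i(z|y)\le P(z)/P(y)$, a subsequence converges pointwise to a stochastic kernel $K$. Dominated convergence gives (5) for almost every $v$. Continuity gives it on the whole support. ∎

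### B. Proof of Lemma 2

We may assume $\theta>0$. All constants below depend only on $\theta$. Write $\lambda=\lambda_n$. For a realization of $W_1,\dots,W_n$, abbreviate $\zeta_l=\zeta_{W_l}$ and $a_l=\sum_x\zeta_l(x)v_x$. For a tuple $\mathbf l=(l_1,\dots,l_i)$ of distinct indices, put $a_{\mathbf l}=a_{l_1}\cdots a_{l_i}$.

**Step 1: Expanding one product.** We show that there is a constant $c\ge1$ such that, for every $T\subseteq[n]$,
$$
\prod_{l\in T}(1-a_l)=b(v)+\sum_{\mathbf l}a_{\mathbf l}\,b_{\mathbf l}(v). \tag{8}
$$
The sum is over tuples of $i$ distinct elements of $T$, with $0\le i<|T|$, and:

- $b$ is a term of order $R\le c\Lambda(T)$, with entries in $[\frac12e^{-c\Lambda(T)},1]$;
- $b_{\mathbf l}$ is a term of order one, with entries in $[0,\,2(e^{\Lambda(T\setminus\mathbf l)}-1)/i!]$.

Write $\Lambda=\Lambda(T)$. If $\Lambda\le1/4$, let $X=0$ and $R=0$. Otherwise let $R=\lfloor c\Lambda\rfloor$, and let $X$ be negative binomial with
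$$
\mathbb Es^X=\Big(\frac{1-\theta}{1-\theta s}\Big)^{\Lambda/\theta}.
$$
Put $\omega_j=P(X=j)$, and let $\beta_j$ be the coefficient of $s^j$ in $\mathbb Es^X\prod_{l\in T}(1-sa_l)$. In the negative binomial case this series equals
$$
\omega_0\exp\Big(\sum_{m\ge1}\frac{s^m}m\Big[\Lambda\theta^{m-1}-\sum_{l\in T}a_l^m\Big]\Big).
$$
The bracket is the value of the term of order $m$ with entries
$$
\Lambda\theta^{m-1}-\sum_{l\in T}\zeta_l(x_1)\cdots\zeta_l(x_m)\in[0,\Lambda\theta^{m-1}].
$$
So in both cases $\beta_0=\omega_0$, and each $\beta_j$ with $j\le R$ is the value of a term of order $j$ with entries in $[0,\omega_j]$.

Let $\gamma_i=(-1)^iP(X>R-i)/i!$. Comparing the coefficients of each $a_{\mathbf l}$ gives
$$
\prod_{l\in T}(1-a_l)=\sum_{j\le R}\beta_j+\gamma_0+\sum_{\mathbf l\ne\emptyset}\gamma_{|\mathbf l|}\,a_{\mathbf l}, \tag{9}
$$
where the last sum includes tuples of length $|T|$. Set $u_{\mathbf l}=0$ for those tuples. For a tuple of length $i<|T|$, define by downward induction
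$$
u_{\mathbf l}=\max_x\sum_{l\in T\setminus\mathbf l}\zeta_l(x)\big(|\gamma_{i+1}|+u_{(\mathbf l,l)}\big),
$$
$$
b_{\mathbf l}(x)=u_{\mathbf l}+\sum_{l\in T\setminus\mathbf l}\zeta_l(x)\big(\gamma_{i+1}-u_{(\mathbf l,l)}\big).
$$
Then $0\le b_{\mathbf l}(x)\le2u_{\mathbf l}$, and induction gives
$$
u_{\mathbf l}\le\sum_{m\ge1}|\gamma_{i+m}|\,\Lambda(T\setminus\mathbf l)^m\le\frac{e^{\Lambda(T\setminus\mathbf l)}-1}{i!}. \tag{10}
$$
The sum $\sum_{\mathbf l}a_{\mathbf l}b_{\mathbf l}(v)$ telescopes to $u_\emptyset$ plus the last sum in (9). Hence (8) holds with
$$
b=\sum_{j\le R}\beta_j+\gamma_0-u_\emptyset ,
$$
whose entries lie in $[\omega_0-u_\emptyset,1]$.

It remains to bound $u_\emptyset$. If $\Lambda\le1/4$, then $\omega_0=1$ and $u_\emptyset\le e^{1/4}-1<1/2$. Otherwise put $s=\theta^{-1/2}$ and use $P(X>R-m)\le s^{m-R}\,\mathbb Es^X$ in (10). This gives
$$
u_\emptyset\le\omega_0\,(1-\sqrt\theta)^{-\Lambda/\theta}e^{s\Lambda}s^{-R}.
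$$
As $\Lambda>1/4$, a large enough $c$ makes this at most $\omega_0/2$ and also ensures $\omega_0\ge e^{-c\Lambda}$.

**Step 2: Removing clusters.** The order $c\Lambda([n])$ can have too heavy a tail for (6). We therefore set aside a set $H$ of indices, each of which will cost exactly one order.

Let $\delta=1/(2c)$, $D=\lceil4c\rceil$, and
$$
G(T)=\max_x\sum_{l\in T}\min\big(1,\zeta_l(x)/\delta\big).
$$
A *cluster* is a set of indices on which $\zeta_l(x)>\delta$ for one common $x$. Repeatedly remove a largest cluster from $[n]$, breaking ties by a fixed rule. The sizes $m_1\ge m_2\ge\cdots$ are eventually zero.

Let $q$ be the least nonnegative multiple of $D$ with $m_{q+D+1}\ge m_{q+1}/2$. Let $H$ be the union of the first $q$ clusters. Apply Step 1 to $T=[n]\setminus H$, obtaining an order $R$.

Put $S=m_{q+1}+\dots+m_{q+D}$, so that $S\ge Dm_{q+1}/2$. Separating the values above and below $\delta$ gives $\Lambda(T)\le m_{q+1}+\delta G(T)$. Therefore
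$$
R\le c\Lambda(T)\le\tfrac12S+\tfrac12G(T)\le\max\big(S,G(T)\big)\le|T|. \tag{11}
$$
By the choice of $q$, we have $m_i\le m_12^{-\lfloor(i-1)/D\rfloor}$ for $i\le q+D$. Hence
$$
\sum_{i\le q+D}i\,m_i\le4D^2m_1. \tag{12}
$$

A *certificate of total $r$* consists of positive integers $n_1,n_2,\dots$ and disjoint index sets $A_1,A_2,\dots$ with
$$
\sum_in_i=r,\qquad\sum_ii\,n_i\le(4D^2+1)r,\qquad G(A_i)\ge n_i .
$$
The certificate of total zero is empty.

Cut the sequence $m_1,\dots,m_{q+D}$ at any total $r$, lowering the last entry used if necessary. The result has $\sum_ii\,n_i\le4D^2r$. This follows from (12) if $r\ge m_1$, and otherwise there is at most one entry. In particular, $H$ contains a certificate of total $|H|$.

Also, $[n]$ contains a certificate of total $|H|+R$. If $R\le S$, cut the sequence at that total. Otherwise $R\le G(T)$ by (11), and we place the pair $(R,T)$ in front of the certificate for $H$. This raises $\sum_ii\,n_i$ by exactly $|H|+R$.

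**Step 3: The probability of a certificate.** Fix the integers $n_i$. A certificate makes the events $\{G([n])\ge n_i\}$ occur disjointly, and $\mathbb EG([n])\le2c\lambda$. By Reimer's inequality and (3), its probability is at most
$$
\prod_i\Big(\frac{2ec\lambda}{n_i}\Big)^{n_i}\le\Big(\frac{2ec\lambda}r\Big)^r2^{\sum_ii\,n_i}.
$$
The last step is Gibbs' inequality, $\prod_i(n_i/r)^{n_i}\ge\prod_i2^{-in_i}$. There are at most $2^r$ choices of the integers, and $r^r\ge r!$. So there is a constant $C_1$ with
$$
P(|H|+R=r)\le\frac{(C_1\lambda)^r}{r!}. \tag{13}
$$

Next fix a tuple $\mathbf l$ in $[n]$ and $y>0$. Suppose that $|H|=r$, that $\mathbf l$ lies in $T$, and that $\Lambda(T\setminus\mathbf l)>y$. Then the indices outside $\mathbf l$ contain a certificate of total $r$ and, disjointly from it, a set of load greater than $y$. This last event is independent of $W_{\mathbf l}=(W_{l_1},\dots,W_{l_i})$. By the same argument, its probability is at most $P(\Lambda([n])>y)\,(C_1\lambda)^r/r!$. Integrating against $e^y\,dy$ and using (3) gives
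$$
\mathbb E\Big[\mathbf 1\{|H|=r,\ \mathbf l\subseteq T\}\big(e^{\Lambda(T\setminus\mathbf l)}-1\big)\,\Big|\,W_{\mathbf l}\Big]\le\frac{(C_1\lambda)^r}{r!}\,(e^{2\lambda}-1). \tag{14}
$$

**Step 4: Assembling the expansion.** Let $\nu_v^{(n)}$ be the measure on $[d]^n$ with density $\prod_{l=1}^n(1-a_l)$ with respect to $\pi^{\otimes n}$. At each point of $[d]^n$, multiply (8) by $\prod_{l\in H}(1-a_l)$. This factor is a term of order $|H|$ with entries in $[(1-\theta)^{|H|},1]$.

All resulting terms are positive, and by (11) their orders are at most $n$. From the product containing $b$, split off the constant $\frac12(1-\theta)^{|H|}e^{-c\Lambda(T)}$ as a term of order zero. The remainder is still positive. Collecting terms by order gives $\nu_v^{(n)}=\sum_{j\le n}g_j(v)$ with positive measure-valued terms $g_j$.

Fix $j\ge1$ and the arguments $x_1,\dots,x_j$. By (13), the products containing $b$ contribute mass at most $(C_1\lambda)^j/j!$. In a product containing $b_{\mathbf l}$, assign the first $i$ arguments to $a_{\mathbf l}$. There are at most $n^i$ tuples of length $i$, and by (1) the corresponding entry of $a_{\mathbf l}$ has mean at most $\kappa_n^i$. By (14), these products contribute at most
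$$
\sum_{r+i=j-1}\frac{2\lambda^i}{i!}\cdot\frac{(C_1\lambda)^r}{r!}(e^{2\lambda}-1)\le4\lambda e^{2\lambda}\,\frac{((C_1+1)\lambda)^{j-1}}{(j-1)!}.
$$
Since $j\le2^j$, we get $\|g_j\|\le e^{2\lambda}(C_2\lambda)^j/j!$. This also holds for $j=0$, because $\|g_0\|\le|\nu_v^{(n)}|\le1$.

By (13), $\mathbb E|H|\le\log\mathbb Ee^{|H|+R}\le eC_1\lambda$. Jensen's inequality applied to the constant that was split off gives $\|g_0\|\ge\frac12e^{-C_3\lambda}$.

Finally, let $B^+_{jx}=(B_{jx}-\pi_j)_+$. By (1), each column of $B^+$ has mass at most $\kappa_n$. Since $B_{jx}=\pi_j(1-\zeta_j(x))+B^+_{jx}$,
$$
(Bv)^{\otimes n}=\sum_{A\subseteq[n]}(B^+v)^{\otimes A}\otimes\nu_v^{(n-|A|)},
$$
where the second factor occupies the coordinates outside $A$. The sets with $|A|=m$ supply positive factors of order $m$ and total norm at most $\binom nm\kappa_n^m\le\lambda^m/m!$. Expand each second factor as above, using $\lambda_{n-m}\le\lambda$. The result has degree at most $n$ and satisfies
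$$
\|h_0\|\ge\tfrac12e^{-C_3\lambda},\qquad\|h_j\|\le e^{2\lambda}\frac{((C_2+1)\lambda)^j}{j!}.
$$
This is (6) with $L=C\lambda$. ∎

### C. Proof of Lemma 3

Suppose first that $\sum_{j\ge1}\|h_j\|\le1$. Put $\omega_j=\|h_j\|$ for $j\ge1$, $\omega_0=1-\sum_{j\ge1}\omega_j$, and $\sigma=h_0/\|h_0\|$. Add a multiple of $\sigma$ to each entry of $h_j$, $j\ge1$, to bring its mass up to $\omega_j$. Replace $h_0$ by $\omega_0\sigma$.

The new sum has mass one and differs from $\mu_v$ by a multiple of $\sigma$, so it equals $\mu_v$. We can therefore sample $\mu_v$ by choosing $J\sim\omega$, reading $J$ draws from $v$, and sampling from the corresponding normalized entry. We now arrange that this applies, with
$$
P(J=0)\ge e^{-24L},\qquad P(J\ge r)\le(600L/r)^r\quad(r\ge1). \tag{15}
$$
We use the bound $\sum_{j\ge r}L^j/j!\le(eL/r)^r$ for $r\ge L$.

If $L\le1/8$, then $\sum_{j\ge1}\|h_j\|\le e^L(e^L-1)\le2L$, and (15) follows directly from (6).

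If $L>1/8$, put $L'=8L$ and $r_0=\lceil70L'\rceil\le600L$. By (6),
$$
\sum_{j\ge r}\|h_j\|\le(3L'/r)^r\qquad(r\ge r_0). \tag{16}
$$
Merge $h_1,\dots,h_{r_0}$ into one symmetric positive term $g$ of order $r_0$. Consider the symmetric scalar term with entries $u=|g(x_1,\dots,x_{r_0})|+\|h_0\|-1$. Its value at $v$ is $-\sum_{j>r_0}|h_j(v)|$. The polarization identity states that
$$
r_0!\,u(x_1,\dots,x_{r_0})=\sum_{\emptyset\ne A\subseteq[r_0]}(-1)^{r_0-|A|}\,|A|^{r_0}\,u\Big(\frac1{|A|}\sum_{i\in A}e_{x_i}\Big).
$$
So each entry of $u$ has absolute value at most $(2e)^{r_0}(3/70)^{r_0}\le4^{-r_0}$. For the merged expansion,
$$
\omega_0=1-\|g\|-\sum_{j>r_0}\|h_j\|\ge\|h_0\|-2\cdot4^{-r_0}\ge e^{-3L'}.
$$
This is the first part of (15). The second part is trivial for $r\le r_0$ and follows from (16) otherwise. In the binomial case $r_0\le\mathbb EN\le n$, so still $J\le n$.

It remains to show that $N$ stochastically dominates $J$. Let $m=\mathbb EN\ge3000L$. If $1\le r\le m/4$, the Chernoff bound gives
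$$
P(N<r)\le e^{-m/4}\le P(J=0)\le P(J<r).
$$
Now let $r>m/4$, with $r\le n$ in the binomial case. Split $N$ into $r$ independent Poisson or binomial parts, each with mean at least $m/(2r)$. Requiring each part to be positive gives
$$
P(N\ge r)\ge\big(1-e^{-m/(2r)}\big)^r\ge\Big(\frac m{5r}\Big)^r\ge P(J\ge r).
$$
So $J$ can be generated from $N$ and independent randomness with $J\le N$. Reading the first $J$ draws gives the kernel. ∎

### D. Proof of Lemma 4

Write $P_b(m)=e^{-b}b^m/m!$. We first show that capping Poisson means cannot decrease an overlap. For $c_x,b_x\ge0$ and $b>0$,
$$
\sum_m\min_xc_xP_{b_x}(m)\le\sum_m\min_xc_xP_{\min(b_x,b)}(m). \tag{17}
$$
We may assume that some $b_x\ge b$. Among these types, let $x^*$ minimize $c_x$. If $b_x<b$, the ratio $P_{b_x}(m)/P_b(m)$ is nonincreasing in $m$. So the minimum on the right is attained by $x^*$ on an initial segment $I$ of $\mathbb N_0$, and by types with $b_x<b$ outside $I$.

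Make the same choices on the left. The summands outside $I$ are unchanged. The sum over $I$ does not increase, since a Poisson law with larger mean gives $I$ no more mass. This proves (17).

Apply (17) to each coordinate of $Z$ in turn, with cap $t\pi_j$. Let $N\sim\text{Poisson}(t)$ be independent of the $W_l$. Writing the capped laws as densities with respect to the Poisson law with means $t\pi$, and using (1), we get
$$
\tau(t)\le e^{t\eta}\,\mathbb E\min_x\prod_{l=1}^N\big(1-\zeta_{W_l}(x)\big)\le e^{t\eta}\,\mathbb Ee^{-\Lambda([N])}.
$$
Inequality (3) holds for $\Lambda([N])$ with $s=-1$. To see this, apply it to $m$ independent slots, each occupied with probability $t/m$, and let $m\to\infty$. Thus
$$
\mathbb Ee^{-\Lambda([N])}\le\exp\big(-(1-e^{-1})\,\mathbb E\lambda_N\big).
$$
Let $n=\lceil t\rceil$. Splitting $N$ into $n$ independent Poisson parts and using (2) gives
$$
\mathbb E\lambda_N\ge\kappa_n\,\mathbb E\min(N,n)\ge\kappa_n\,n(1-e^{-t/n})\ge(1-e^{-1})\,t\kappa_n .
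$$
The lemma follows because $(1-e^{-1})^2>0.39$. ∎

### E. Proof of Lemma 5

For $m>0$, put $f(m)=\log k/\log(1+(k\log k)/m)$, so that $\Gamma(n,k)=n/f(n)$. We have $f(n)\le n$, because $\Gamma(n,k)$ increases with $n$ and $1+k\log k\ge k$.

For $B^{\rm neg}$, we have $\zeta_j(x)=\kappa_1\mathbf 1\{j=x\}$ with $\kappa_1=(k-1)/(2k-1)$. Hence $\lambda_n=\kappa_1\ell$, where $\ell$ is the expected largest occupancy when $n$ balls are thrown uniformly into $k$ bins. For $s>0$, Jensen's inequality and a sum over the bins give $e^{s\ell}\le k\exp(n(e^s-1)/k)$. Choosing $e^s=1+(k\log k)/n$ gives $\ell\le2f(n)$. This proves the second claim.

For the first claim, we must show $\kappa_1\le51\lambda_n/f(n)$. Assign each label $j$ to a type maximizing $\zeta_j(x)$. Let $q_x$ be the $\pi$-mass of the labels assigned to $x$, and let $w_x$ be the conditional mean of $\zeta_j(x)$ on them. Then $\kappa_1=\sum_xq_xw_x$ and $\lambda_n\ge n\kappa_1/k$. If $n\ge k\log k$, then $f(n)\le n/(k\log2)$ and we are done.

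Now let $n<k\log k$, and let $N_x\sim\text{Poisson}(nq_x)$ be independent. By (2), a $\text{Poisson}(n)$ sample has mean load at most $2\lambda_n$. Conditioning on the numbers of draws assigned to each type and using Jensen's inequality gives
$$
\mathbb E\max_xw_xN_x\le2\lambda_n. \tag{18}
$$

We need one occupancy bound. If at most $k$ independent Poisson variables have means $\mu_x$ with sum $m\ge1$, then their expected maximum is at least $f(m)/8$. This is clear if $f(m)<2$. Otherwise let $r=\lfloor f(m)/2\rfloor\ge f(m)/4$. The bound is again clear if some $\mu_x\ge r$. If not, each variable is at least $r$ with probability at least $(1-e^{-\mu_x/r})^r\ge(\mu_x/2r)^r$. Put $A=(k\log k)/m$, so that $2kr/m\le A/\log(1+A)\le1+A$. By convexity, these probabilities sum to at least
$$
k\Big(\frac m{2kr}\Big)^r\ge k(1+A)^{-r}\ge1 .
$$
The expected maximum is then at least $(1-e^{-1})r\ge f(m)/8$.

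Let $Q(y)=\sum_{x:w_x>y}q_x$, so that $\kappa_1=\int_0^\infty Q(y)\,dy$. Where $nQ(y)\ge1$, the occupancy bound and (18) give $y\,f(nQ(y))\le16\lambda_n$. Since $n<k\log k$, we have $f(nQ)\ge f(n)/\log_2(2/Q)$. Hence
$$
Q(y)\le2\cdot2^{-yf(n)/(16\lambda_n)},
$$
and this range contributes at most $47\lambda_n/f(n)$ to the integral. For the other range, (18) gives
$$
2\lambda_n\ge\int_0^\infty\big(1-e^{-nQ(y)}\big)\,dy\ge\frac n2\int_{\{nQ<1\}}Q(y)\,dy .
$$
So it contributes at most $4\lambda_n/n\le4\lambda_n/f(n)$. Adding the two contributions proves the claim. ∎
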